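# A variable metric descent algorithm with linear convergence on Lipschitz convex and on generic semialgebraic weakly convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We construct a descent method for nonsmooth minimization which uses function values and one subgradient per trial point. It stores a matrix and a few vectors, builds no polyhedral model and never resets its metric. Its only parameter is a number σ ≥ 0. With σ = 0, it minimizes any Lipschitz convex function on ℝⁿ that has a minimizer to accuracy ε in O(n² ln(1/ε)) evaluations. With any σ > 0 and a bounded initial level set, it has a Clarke stationary accumulation point for every semismooth function. If the function is also weakly convex and has Łojasiewicz exponent 1/2, convergence is R-linear in the total number of evaluations, null steps included. This covers almost all linear perturbations of a semialgebraic weakly convex function. Near nonregular minimizers with quadratic growth and an active manifold structure, the rate is R-linear in the number of iterations.

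**Keywords** nonsmooth optimization, variable metric, linear inequalities, linear convergence, weakly convex functions.

**Mathematics Subject Classification** 65K05, 90C25, 90C26.

## 1 Introduction

We study the problem

$$\text{minimize } f(x),\qquad x\in\mathbb R^n, \tag{1}$$

where f is locally Lipschitz. An *evaluation* returns f(x) and one arbitrary Clarke subgradient at x.

Bagirov and Nazari Ganjehlou [2] sought a method for (1) that is almost as simple as the subgradient method, but faster and applicable to nonconvex functions. Their directions solve a system of inequalities ⟨vⁱ,g⟩ + δ ≤ 0 formed from approximate subgradients, and no polyhedral model of f is used. They gave no rate of convergence. They left open whether a better treatment of this system could make the approach competitive with bundle methods.

Related descent methods now have complexity bounds that are polynomial in the inverse tolerances [9, 17, 28], as does the subgradient method on semialgebraic functions [5]. In practice two model-free methods are often much faster: Shor's r-algorithm [24] and the BFGS method. Their apparent linear convergence on nonsmooth problems is largely unexplained [4, 21]. Lewis and Overton [21] posed the challenge of proving that BFGS converges R-linearly to a stationary value on Lipschitz semialgebraic functions. Safeguarded variable metric methods such as [26] converge, but come without such a rate.

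For nonconvex problems with quadratic growth, a linear rate has been hard to obtain by any method that sees only values and subgradients. The closest results are the following.

- Davis and Jiang [10] obtain a local bound of O(ln³(1/ε)) evaluations under active manifold assumptions.
- For weakly convex bundle methods, the linear rate in [1] counts only serious steps.
- The linear rates in [13, 29] concern convex functions with finitely many smooth pieces.
- Solving each proximal subproblem afresh by cutting planes requires a weak convexity constant and gives O(ln²(1/ε)).

In this paper we show that the approach through linear inequalities yields a linear rate. The system is treated by one relaxation step and one space dilation per null step, and the solver keeps its state when the iterate moves. The resulting method needs O(n²) arithmetic operations per iteration, apart from the line search, and no constant associated with f. It has one parameter σ ≥ 0. We prove the following, assuming a bounded initial level set in items 2–4.

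1. For σ = 0 and Lipschitz convex f with a minimizer, O(n² ln(1/ε)) evaluations suffice (Theorem 1).
2. For σ > 0 and semismooth f, some accumulation point is stationary (Theorem 3).
3. For σ > 0 and weakly convex f satisfying a Łojasiewicz inequality, the iterates converge to a stationary point. For exponent 1/2 the rate is **R-linear in the total number of evaluations** (Theorem 4). No smooth pieces or active manifold are assumed, and this exponent is generic among semialgebraic weakly convex functions (Corollary 1).
4. For σ > 0 and semismooth f, convergence to minimizers of the type studied in [10], which may be nonregular, is R-linear in the number of iterations (Theorem 5).

Item 3 is the main result, and we know of no earlier method with this guarantee. For Lipschitz convex functions with bounded level sets we also give a matrix-free variant with the dimension-free bound O(ε⁻²) (Theorem 2). This is the optimal order, and the one attained by the best bundle methods [11, 20, 23].

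There are some limitations. We use exact subgradients instead of the discrete gradients of [2]. Our linear rates depend on n, whereas the bound of [10] does not. For convex functions, cutting plane methods have a better dependence on n [25]. We prove nothing about BFGS or the r-algorithm themselves.

Section 2 collects preliminaries. Section 3 describes the line search, and Section 4 the method and its basic estimates. Convex and nonconvex problems are treated in Sections 5 and 6. Section 7 contains conclusions.

## 2 Preliminaries

The Euclidean norm is denoted by ‖·‖. For a starting point x⁰ we put

$$M(x^0)=\{x: f(x)\le f(x^0)\},\qquad \Delta=f(x^0)-\inf f,$$

and we always assume Δ < ∞.

### 2.1 The Clarke subdifferential and semismooth functions

The Clarke subdifferential ∂f has nonempty compact convex values. It is locally bounded and upper semicontinuous [6]. A point x is stationary if 0 ∈ ∂f(x).

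We use one property of semismooth functions [22]. They are directionally differentiable, and ⟨ξʲ,p⟩ → f′(x;p) whenever ξʲ ∈ ∂f(x + s_j p) and s_j ↓ 0.

### 2.2 Weakly convex functions

Let ρ > 0. The function f is ρ-weakly convex on an open convex set Ω if f + (ρ/2)‖·‖² is convex there. In that case

$$\langle \xi,z-y\rangle\ge f(z)-f(y)-\tfrac{\rho}{2}\|z-y\|^2\qquad(y,z\in\Omega,\ \xi\in\partial f(z)). \tag{2}$$

We call f *weakly convex* if on every ball it is ρ-weakly convex for some ρ. Every composition of a finite convex function with a C² map is weakly convex. Examples include maxima of C² functions and largest eigenvalues of symmetric C² matrix functions.

### 2.3 Semialgebraic functions

We need two known facts about a semialgebraic weakly convex function f.

**(S1)** [3] For every x̄ there are μ > 0 and θ ∈ [1/2,1) such that ‖ξ‖ ≥ μ|f(x) − f(x̄)|^θ for all x near x̄ and all ξ ∈ ∂f(x).

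**(S2)** [12] For almost every b ∈ ℝⁿ and every x̄ with b ∈ ∂f(x̄), the mapping (∂f)⁻¹ has a single-valued Lipschitz localization around (b, x̄).

## 3 Computation of subgradients

The following bisection is of the type introduced by Wolfe [27] and Mifflin [22]. It either achieves a prescribed decrease η or returns a subgradient which explains the failure. Let x ∈ ℝⁿ, p ≠ 0 and η > 0 be given, and put ψ(s) = f(x + sp) + ηs.

**Algorithm 1** Line search.

*Step 1.* Set l = 0 and r = s = 1.

*Step 2.* Put z = x + sp. If f(z) ≤ f(x) − η, stop with a *serious* outcome z.

*Step 3.* Compute ξ ∈ ∂f(z). If ⟨ξ,p⟩ ≥ −2η, stop with a *null* outcome (z, ξ).

*Step 4.* If ψ(s) > ψ(l), set r = s. Otherwise set l = s. Put s = (l + r)/2 and return to Step 2.

**Proposition 1** *Algorithm 1 terminates if f is semismooth. It uses one evaluation if f is convex. If f is ρ-weakly convex on an open convex set containing [x, x + p], and σ‖p‖² ≤ η with σ > 0, it uses at most 1 + max{0, log₂(ρ/σ)} evaluations.*

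*Proof:* If Step 4 is reached, then ψ(1) > ψ(0). By induction, after its j-th execution we have r_j − l_j = 2^{1−j} and ψ(r_j) > ψ(l_j). Moreover, the subgradient ξʲ computed at x + r_j p satisfies ⟨ξʲ,p⟩ < −2η.

Suppose that the algorithm does not stop, and let s* be the common limit of l_j and r_j. Since ψ(l_j) is nonincreasing, ψ(r_j) > ψ(s*). Hence r_j > s* and f′(x + s*p; p) ≥ −η. This contradicts semismoothness.

If f is convex and the first test in Step 2 fails, then ⟨ξ,p⟩ ≥ f(x + p) − f(x) > −η, so the algorithm stops in Step 3.

In the weakly convex case, (2) gives

$$-2\eta>\langle\xi^j,p\rangle>-\eta-2^{-j}\rho\|p\|^2\ge-\eta(1+2^{-j}\rho/\sigma).$$

Thus 2ʲ < ρ/σ. □

## 4 The variable metric method

The method keeps a point xᵏ, a positive definite matrix B_k, an aggregate vector dᵏ, a weight w_k > 0 and a target decrease η_k > 0. We write

$$\|u\|_k=\langle u,B_ku\rangle^{1/2},\qquad \|v\|_k^*=\langle v,B_k^{-1}v\rangle^{1/2},\qquad \tau=\frac1{16n}.$$

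Let σ ≥ 0 be given.

**Algorithm 2** The variable metric descent method.

*Step 1.* Choose x⁰. Set B₀ = I, d⁰ = 0, w₀ = η₀ = 1 and k = 0.

*Step 2.* Put $g^k=-B_k^{-1}d^k/\|d^k\|_k^*$. If dᵏ = 0, take any gᵏ with ‖gᵏ‖_k = 1. Set pᵏ = t_k gᵏ, where t_k > 0 solves

$$\frac{t_k}{12w_k}+\sigma t_k^2\|g^k\|^2=\eta_k. \tag{3}$$

*Step 3.* Apply Algorithm 1 to (xᵏ, pᵏ, η_k). If the outcome is null, go to Step 5.

*Step 4 (serious step).* Let x^{k+1} be the returned point zᵏ, and set η_{k+1} = 2η_k. Keep B, d and w unchanged. Increase k and go to Step 2.

*Step 5 (null step).* Let (zᵏ, ξᵏ) be the outcome. Set x^{k+1} = xᵏ and η_{k+1} = η_k/2. Put vᵏ = ξᵏ + 2σpᵏ, or vᵏ = pᵏ if that vector is zero. With

$$a_k=\frac{\tau}{\|v^k\|_k^*},\qquad \nu_k=\max\{1,\|d^k+a_kv^k\|_k^*\},$$

set

$$d^{k+1}=\frac{d^k+a_kv^k}{\nu_k},\qquad w_{k+1}=\frac{w_k+\min\{a_k,w_k\}}{\nu_k},\qquad B_{k+1}=B_k+\frac\tau2\,\frac{v^k(v^k)^T}{(\|v^k\|_k^*)^2}.$$

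Increase k and go to Step 2.

By (3) and the stopping test of Algorithm 1, every null step satisfies

$$\langle v^k,g^k\rangle\ge-\frac1{6w_k}. \tag{4}$$

It therefore exhibits an inequality ⟨v,g⟩ + δ < 0 which the current direction violates. The update of d is a relaxation step for this inequality, followed by projection onto the unit ball, as in [2, Section 4.1]. The inverse of B_k can be maintained by rank-one updates.

**Remark 1** Dilation along a subgradient and the comparison of trace with determinant are due to Shor [24]. Combining short relaxation steps with weak dilations is the idea of rescaling algorithms for a fixed system of inequalities [7, 15]. The quadratic forcing term and the doubling and halving rule are familiar from direct search [16], and the correction 2σp from nonconvex bundle methods [14]. The difficulty here is that the system changes as xᵏ moves, so that old inequalities may become false.

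Let m_k be the number of null steps before iteration k, and put h_k = f(xᵏ) − f(x^{k+1}). The matrices B_k increase, so $\|d^k\|_k^*\le1$ for all k. By (3),

$$\|z^k-x^k\|_k\le t_k\le12w_k\eta_k,\qquad \sigma\|p^k\|^2\le\eta_k,\qquad \sigma\|x^{k+1}-x^k\|^2\le h_k. \tag{5}$$

A serious step has η_k ≤ Δ, so η_k ≤ η̄ := max{1, 2Δ} for all k. Since $\eta_N=2^{N-2m_N}$, we get

$$N\le 2m_N+\log_2\bar\eta. \tag{6}$$

### 4.1 A potential function

For y ∈ ℝⁿ and γ > 0 define

$$\Phi_k(y,\gamma)=\|x^k-y\|_k-\tfrac12\langle d^k,x^k-y\rangle+\tfrac12\gamma w_k,\qquad \Theta_k(y,\gamma)=\frac{\Phi_k(y,\gamma)}{\gamma\sqrt{w_k}\,e^{\tau^2m_k}}.$$

Then

$$\tfrac12\big(\|x^k-y\|_k+\gamma w_k\big)\le\Phi_k(y,\gamma)\le\tfrac32\big(\|x^k-y\|_k+\gamma w_k\big), \tag{7}$$

and (5) implies

$$t_k\le24\,\frac{\eta_k}{\gamma}\,\Phi_k(y,\gamma). \tag{8}$$

We call a null step k *valid for* (y, γ) if

$$\langle\xi^k+2\sigma p^k,\ z^k-y\rangle\ge2\gamma.$$

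For such a step, vᵏ = ξᵏ + 2σpᵏ.

**Proposition 2** *If step k is serious, or is a null step valid for (y, γ), then*

$$\Theta_{k+1}(y,\gamma)\le(1+36\eta_k/\gamma)\,\Theta_k(y,\gamma).$$

*Every null step satisfies Θ_{k+1}(y,γ) ≤ 7Θ_k(y,γ).*

*Proof:* A serious step increases Φ by at most 3t_k/2, so the claim follows from (8).

Consider a null step. We omit the index k on a, d, v, t, w and ν, and write u = xᵏ − y. Note that 1 ≤ ν ≤ 1 + τ. Hence w/(1 + τ) ≤ w_{k+1} ≤ 2w. Also ‖u‖_{k+1} ≤ 2‖u‖_k. By (7) we have Φ_{k+1} ≤ 6Φ_k, which gives the last assertion.

We next estimate ν. Put ω = min{1, a/w}. By (4) and the Cauchy–Schwarz inequality,

$$a\langle v,B_k^{-1}d\rangle\le\min\{a/(6w),\tau\}\le\omega/6.$$

Thus ν² ≤ 1 + τ² + ω/3. Since ω/6 ≤ ¼ ln(1 + ω) on [0,1] and 1 + ω = νw_{k+1}/w,

$$\ln\nu\le\frac{\tau^2}2+\frac14\ln\nu+\frac14\ln\frac{w_{k+1}}w .$$

The function ν^{3/2}(2 − ν) increases on [1, 6/5]. Therefore

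$$\frac1{2-\nu}\le\nu^{3/2}\le e^{\tau^2}\sqrt{w_{k+1}/w}. \tag{9}$$

Now suppose that the step is valid, and put $s=\langle v,u\rangle/\|v\|_k^*$. Since |s| ≤ ‖u‖_k,

$$\|u\|_{k+1}=\big(\|u\|_k^2+\tau s^2/2\big)^{1/2}\le\|u\|_k+\tau|s|/4.$$

Validity and (5) give s + t ≥ 2γa/τ > 0. Consequently |s| ≤ s + 2t and γa ≤ τ(s + t)/2. It follows that

$$\begin{aligned}\tilde\Phi&:=\|u\|_{k+1}-\tfrac12\langle d+av,u\rangle+\tfrac12\gamma\nu w_{k+1}\\&\le\Phi_k+\frac\tau4(s+2t)-\frac\tau2s+\frac\tau4(s+t)=\Phi_k+\frac{3\tau}4t .\end{aligned}$$

The terms containing s have cancelled. On the other hand, ‖u‖_{k+1} ≤ 2Φ_{k+1} by (7), so

$$\tilde\Phi=\nu\Phi_{k+1}-(\nu-1)\|u\|_{k+1}\ge(2-\nu)\Phi_{k+1}.$$

These two inequalities, together with (8) and (9), complete the proof. □

### 4.2 Counting the null steps

**Proposition 3** *Let L, U > 0. Suppose that every null step k < N, with at most E exceptions, satisfies ‖vᵏ‖ ≤ L and is valid for some pair (y, γ) with η_k ≤ γ and Θ_k(y,γ) ≤ U. The pair may depend on k. Then*

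$$m_N\le3nE+86n^2\ln(1+1352L^2U^4).$$

*Proof:* Consider a nonexceptional null step. We have $\Phi_k/\gamma\le U\sqrt{w_k}\,e^{\tau^2m_k}$ and w_k ≤ 2Φ_k/γ. Hence $\Phi_k/\gamma\le2U^2e^{2\tau^2m_k}$. By validity, (7) and (8),

$$\frac1{\|v^k\|_k^*}\le\frac{\|x^k-y\|_k+t_k}{2\gamma}\le\frac{13\Phi_k}{\gamma}\le26U^2e^{2\tau^2m_k}.$$

This step therefore adds at most $338\tau L^2U^4e^{4\tau^2m_k}$ to the trace of B_k.

Every null step satisfies B_{k+1} ⪯ (1 + τ/2)B_k. Using this at the exceptional steps and summing a geometric series, we obtain

$$\operatorname{tr}B_N\le e^{\tau E/2}\Big(n+\frac{338L^2U^4}{4\tau}e^{4\tau^2m_N}\Big)\le n\,e^{\tau E/2+4\tau^2m_N}(1+1352L^2U^4).$$

Each null step multiplies the determinant by 1 + τ/2. The inequality between arithmetic and geometric means gives

$$\operatorname{tr}B_N\ge n(1+\tau/2)^{m_N/n}\ge n\,e^{7\tau^2m_N}.$$

Thus 3τ²m_N ≤ τE/2 + ln(1 + 1352L²U⁴), and the claim follows. □

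**Proposition 4** *If $\Gamma_{k_0}\ge\dots\ge\Gamma_N>0$, then*

$$\sum_{k=k_0}^{N-1}\min\Big\{1,\frac{\eta_k}{\Gamma_k}\Big\}\le4\ln\frac{\Gamma_{k_0}+\eta_{k_0}}{\Gamma_N}+5\sum_{k=k_0}^{N-1}\frac{h_k}{\Gamma_k}.$$

*Proof:* A null step decreases ln(Γ_k + η_k) by at least

$$\frac{\eta_k}{2(\Gamma_k+\eta_k)}\ge\frac14\min\{1,\eta_k/\Gamma_k\}.$$

A serious step increases it by at most η_k/Γ_k ≤ h_k/Γ_k. Summation bounds the contribution of the null steps. Each serious step contributes at most h_k/Γ_k. □

## 5 Convex problems

**Theorem 1** *Let f be convex and L-Lipschitz, with a minimizer x\*. Put R = ‖x⁰ − x\*‖ and let 0 < ε ≤ 1. Algorithm 2 with σ = 0 reaches f(xᵏ) − f(x\*) ≤ ε within*

$$Cn^2\ln\frac{(2+L)(2+R)}{\varepsilon}$$

*evaluations, where C is an absolute constant.*

*Proof:* Each iteration uses one evaluation. Put Γ_k = f(xᵏ) − f(x\*) and γ_k = Γ_k/3, and suppose that Γ_N > ε. We have Γ₀ ≤ LR and $\sum_{k<N}h_k/\Gamma_k\le\ln(\Gamma_0/\Gamma_N)$. Proposition 4 gives

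$$J:=\sum_{k<N}\min\{1,\eta_k/\Gamma_k\}\le9\ln\frac{1+LR}{\varepsilon}.$$

A null step with η_k ≤ γ_k is valid for (x\*, γ_k), because

$$\langle\xi^k,z^k-x^*\rangle\ge f(z^k)-f(x^*)>\Gamma_k-\eta_k\ge2\gamma_k.$$

There are at most 3J other null steps. Serious steps have η_k ≤ Γ_k, and Φ_k increases with γ. Proposition 2 therefore gives, in all three cases,

$$\Theta_{k+1}(x^*,\gamma_{k+1})\le\frac{\gamma_k}{\gamma_{k+1}}\,e^{108\min\{1,\eta_k/\Gamma_k\}}\,\Theta_k(x^*,\gamma_k).$$

Since Θ₀(x\*,γ₀) = (R + γ₀/2)/γ₀, Proposition 3 applies with

$$E=3J,\qquad U=e^{108J}(3+L)R/\varepsilon .$$

The bound on N follows from (6). □

This is the order of the ellipsoid method. It is obtained here by a descent method which needs no set known to contain a solution.

### 5.1 A variant without matrices

For large n a dimension-free bound is preferable. One can be obtained from the Polyak relaxation step used in [2], applied once per null step, provided that the direction survives serious steps. The resulting directions are close to those of Wolfe [27], of Dai and Yuan [8], and of the relaxation methods in [19].

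**Algorithm 3** The matrix-free variant.

*Step 1.* Set x = x⁰, η = 1 and j = 0.

*Step 2.* Begin stage j by setting g = 0.

*Step 3.* Put z = x + 2ηg. If f(z) ≤ f(x) − η, set x = z, double η and repeat Step 3.

*Step 4 (null step).* Compute v ∈ ∂f(z). If v = 0, return z. Otherwise halve η and replace g by g − (⟨v,g⟩ + 1)v/‖v‖².

*Step 5.* If the stage contains ⌈1.1ʲ⌉ null steps, increase j and go to Step 2. Otherwise go to Step 3.

**Theorem 2** *Let f be convex and L-Lipschitz, and let M(x⁰) lie within distance R of a minimizer x\*. For 0 < ε ≤ 1, Algorithm 3 finds an ε-minimizer within C(1 + LR)²/ε² evaluations, where C is an absolute constant.*

*Proof:* If v = 0 occurs, then z is a minimizer, so we exclude this case. Fix a stage j. At a null step put r = −⟨v,g⟩ and a = (1 − r)/‖v‖². Convexity gives r < 1/2, so a > 1/(2L²).

The step changes ‖g‖² by a(1 + r). Hence ‖g‖² is at most 3/2 times the sum of the preceding numbers a in the stage. Let A be their sum over the whole stage. Since ‖g‖² + a(1 + r) ≥ 0, we have

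$$a(1-2r)\le3a+2\|g\|^2\le3A.$$

Let Γ be the value of f(x) − f(x\*) at the end of the stage, and let S be the sum of the values η used in it. A null step changes ⟨g, x\* − x⟩ by

$$a\langle v,x-x^*\rangle\ge a(\Gamma-\eta+2\eta r)\ge a\Gamma-3A\eta .$$

A serious step decreases it by 2η‖g‖² ≤ 3Aη. Summing over the stage, we get AΓ − 3AS ≤ R(3A/2)^{1/2}. Therefore

$$\Gamma\le3S+\sqrt3\,LR\cdot1.1^{-j/2}.$$

Every step decreases V = 3(f(x) − f(x\*)) + 2η by at least η. Let V_j be its value at the start of stage j, so that S ≤ V_j − V_{j+1}. The stage ends with a null step, so V_{j+1} ≤ 3Γ + S. These inequalities yield

$$11V_{j+1}\le10V_j+3\sqrt3\,LR\cdot1.1^{-j/2}.$$

By induction, V_j ≤ 11(1 + LR)·1.1^{−j/2}. The first j stages contain at most 20·1.1ʲ null steps. Inequality (6) holds for this algorithm as well, and the claim follows. □

## 6 Nonconvex problems

Throughout this section Algorithm 2 is run with an arbitrary σ > 0, the set M(x⁰) is bounded, and f is semismooth. This includes all weakly convex functions. By (5), the trial points lie within distance (η̄/σ)^{1/2} of M(x⁰). In particular, the vectors vᵏ are bounded.

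There is now no single point y for which all null steps with small η_k are valid. We use instead sets of comparison points which move with the iterate. Condition (T3) below is an affine relation between these sets. It allows us to pass from one set to the next at a cost that does not depend on the condition number of B_k.

**Proposition 5** *Let 0 < κ ≤ 1 ≤ K and $1\ge\Gamma_{k_0}\ge\dots\ge\Gamma_N>0$. Suppose that nonempty sets S_k, k₀ ≤ k ≤ N, have the following properties.*

- **(T1)** *‖y − xᵏ‖² ≤ KΓ_k for all y ∈ S_k.*
- **(T2)** *⟨ξ, z − y⟩ ≥ κΓ_k whenever y ∈ S_k, ‖z − xᵏ‖² ≤ κΓ_k, f(z) ≥ f(xᵏ) − κΓ_k and ξ ∈ ∂f(z).*
- **(T3)** *For k < j, every point of S_j equals y′ + λ(y″ − y′) for some y′, y″ ∈ S_k and 0 ≤ λ ≤ K(1 + ‖xʲ − xᵏ‖²/Γ_k).*

*Then*

$$N\le C_0+Cn^4Q,\qquad\text{where}\quad Q=\ln\frac1{\Gamma_N}+\sum_{k=k_0}^{N-1}\frac{h_k}{\Gamma_k}. \tag{10}$$

*Here C depends only on σ, κ and K. The constant C₀ may also depend on n, f, x⁰ and the first k₀ iterations, but not on N, Γ_k or S_k.*

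*Proof:* The values of C and C₀ may change from line to line. Put

$$\gamma_k=\frac{\kappa\Gamma_k}4,\qquad c=\min\Big\{\frac\kappa4,\ \sigma\kappa,\ \frac{\kappa^2}{64\sigma K}\Big\}.$$

Divide the steps k₀, …, N − 1 into consecutive blocks. A block starting at k ends at the first index i for which

$$\sum_{l=k}^i\sqrt{\eta_l+h_l}>\sqrt{c\Gamma_k}. \tag{11}$$

We call i the terminal step of the block. The last block may have no terminal step. Let b be the number of terminal steps.

*Inside a block.* Let l be a nonterminal step of the block starting at k. Then $\sum_{j=k}^l(\eta_j+h_j)\le c\Gamma_k\le\gamma_k$. By (5),

$$\|z^l-x^k\|^2\le c\Gamma_k/\sigma\le\kappa\Gamma_k.$$

If l is a null step, then also f(zˡ) > f(xˡ) − η_l ≥ f(xᵏ) − κΓ_k. For y ∈ S_k, (T1) gives ‖zˡ − y‖ ≤ 2(KΓ_k)^{1/2}. By (T2) and (5),

$$\langle\xi^l+2\sigma p^l,z^l-y\rangle\ge\kappa\Gamma_k-4\sqrt{\sigma cK}\,\Gamma_k\ge2\gamma_k.$$

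So step l is valid for (y, γ_k), for every y ∈ S_k.

Put $W_k=\sup_{y\in S_k}\Theta_k(y,\gamma_k)$. Proposition 2 shows that

$$\Theta_l(y,\gamma_k)\le e^{36}W_k\qquad(y\in S_k) \tag{12}$$

for every index l of the block, including the terminal one.

*From one block to the next.* Let i be terminal, j = i + 1 and q = h_i/Γ_i. If step i is serious, then η_i/γ_k ≤ 4q/κ. For either type of step, Proposition 2 and (12) give

$$\Theta_j(y,\gamma_k)\le C(1+q)W_k\qquad(y\in S_k).$$

By (5), ‖xʲ − xᵏ‖² ≤ C(1 + q)Γ_k. Hence λ ≤ C(1 + q) in (T3). For y = y′ + λ(y″ − y′) we have

$$\|x^j-y\|_j\le(1+2\lambda)\max\{\|x^j-y'\|_j,\ \|x^j-y''\|_j\}.$$

Using (7) and γ_j ≤ γ_k, we conclude that

$$\Gamma_jW_j\le C(1+q)^2\,\Gamma_kW_k.$$

Initially $\Gamma_{k_0}W_{k_0}\le C_0$ by (T1). Consequently the right-hand side of (12) never exceeds U = exp(C₀ + Cb + 2Q). Proposition 3 with E = k₀ + b, together with (6), gives

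$$N\le C_0+Cn^2(b+Q). \tag{13}$$

*The number of blocks.* By (11) and the monotonicity of Γ_l, the numbers min{1, (η_l + h_l)/Γ_l}^{1/2} have sum at least √c over each block with a terminal step. The Cauchy–Schwarz inequality and Proposition 4 give

$$b\le C\sqrt{N(C_0+Q)}.$$

The term containing b in (13) is therefore at most N/2 + Cn⁴(C₀ + Q). This proves (10). □

### 6.1 Semismooth functions

**Theorem 3** *If f is semismooth, M(x⁰) is bounded and σ > 0, then the sequence {xᵏ} has a stationary accumulation point.*

*Proof:* Suppose not. At each accumulation point, strictly separate 0 from the subdifferential. By upper semicontinuity and compactness there are ε, r ∈ (0,1] such that for all large k some unit vector uᵏ satisfies

$$\langle\xi,u^k\rangle\ge\varepsilon\qquad(\|z-x^k\|\le r,\ \xi\in\partial f(z)).$$

Let L bound the subgradients within distance 1 of M(x⁰), and reduce r so that 4Lr ≤ ε.

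Take Γ_k = 1, and let S_k be the closed ball of radius r centered at xᵏ − uᵏ. For z and ξ as above and y ∈ S_k,

$$\langle\xi,z-y\rangle\ge\varepsilon-2Lr\ge\varepsilon/2.$$

Hence (T2) holds with κ = min{r², ε/2}. Conditions (T1) and (T3) hold with K = 4/r, taking y′ to be the center of S_k. Since Q ≤ Δ, inequality (10) bounds every N by the same constant, which is impossible. □

**Remark 2** Theorem 3 gives no bound on the number of evaluations. For general Lipschitz functions, deterministic methods need exponentially many evaluations in n to reach approximate stationarity [18].

### 6.2 Weakly convex functions

Let f be weakly convex. Fix a constant ρ > 0 of weak convexity on an open ball which contains all points within distance max{1, (η̄/σ)^{1/2}} of M(x⁰). The algorithm does not use ρ. Put f̄ = lim f(xᵏ).

**Theorem 4** *Let f be weakly convex, M(x⁰) bounded and σ > 0. Each iteration of Algorithm 2 uses at most 1 + max{0, log₂(ρ/σ)} evaluations, and the following statements hold.*

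*(a) Some iterate xᵏ with k ≤ N lies within O(N^{−1/2}) of a point having a subgradient of norm O(N^{−1/2}).*

*(b) Suppose that for some μ, ε₀ > 0 and θ ∈ [1/2,1),*

$$\|\xi\|\ge\mu(f(y)-\bar f)^\theta\quad\text{whenever } y\in M(x^0),\ \ \bar f<f(y)<\bar f+\varepsilon_0,\ \ \xi\in\partial f(y). \tag{14}$$

*Then {xᵏ} converges to a stationary point. If θ > 1/2, then $f(x^N)-\bar f=O(N^{-1/(2\theta-1)})$. If θ = 1/2, the iterates converge R-linearly and*

$$f(x^N)-\bar f=O\Big(\exp\Big(-\frac N{Cn^4}\Big)\Big),$$

*where C depends only on ρ, μ and σ.*

*Proof:* The bound on evaluations follows from Proposition 1 and (5).

Define F_k(y) = f(y) + ρ‖y − xᵏ‖². Let ŷᵏ ∈ M(x⁰) minimize F_k, and put e_k = f(xᵏ) − F_k(ŷᵏ). On the chosen ball F_k is ρ-strongly convex. Hence

$$\rho\|\hat y^k-x^k\|^2\le2e_k,\qquad 2\rho(x^k-\hat y^k)\in\partial f(\hat y^k). \tag{15}$$

We claim that (10) holds for any nonincreasing numbers 0 < Γ_k ≤ min{1, e_k}, with C depending only on ρ and σ. To prove this, set

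$$S_k=\big\{y:\ \rho\|y-x^k\|^2\le4\Gamma_k,\ \ F_k(y)\le f(x^k)-\Gamma_k/2\big\}\subset M(x^0).$$

The point yᵏ = xᵏ + (Γ_k/e_k)(ŷᵏ − xᵏ) satisfies

$$F_k(y^k)\le f(x^k)-\Gamma_k,\qquad\rho\|y^k-x^k\|^2\le2\Gamma_k,$$

so S_k is nonempty. Take κ = 1/(4 + 2ρ) and K = max{32, 8ρ, 4/ρ}. Condition (T1) is immediate. For y, z and ξ as in (T2), inequality (2) gives

$$\langle\xi,z-y\rangle\ge f(z)-F_k(y)-\rho\|z-x^k\|^2\ge(\tfrac12-\kappa-\rho\kappa)\Gamma_k=\kappa\Gamma_k.$$

To check (T3), let y ∈ S_j with j > k, and put β = 8 + 2ρ‖xʲ − xᵏ‖²/Γ_k. Then ρ‖y − xᵏ‖² ≤ βΓ_k and f(y) ≤ f(xᵏ). Thus F_k(y) ≤ f(xᵏ) + βΓ_k. By convexity, the point y″ = yᵏ + (y − yᵏ)/(4β) satisfies

$$F_k(y'')\le f(x^k)-\tfrac34\Gamma_k+\tfrac14\Gamma_k,\qquad\rho\|y''-x^k\|^2\le2\Gamma_k+\tfrac14\Gamma_k.$$

So y″ ∈ S_k, and (T3) holds with y′ = yᵏ and λ = 4β. The claim is proved.

(a) Put Γ = min{1, e₀, …, e_N}. If Γ > 0, apply the claim with k₀ = 0 and Γ_k = Γ. It gives N ≤ C₀ + Cn⁴(1 + Δ)/Γ. In either case Γ = O(1/N), and (15) proves (a).

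(b) Put G_k = f(xᵏ) − f̄. If some G_k is zero, the iterates are constant from then on, and their limit is stationary by Theorem 3. Otherwise choose k₀ with $G_{k_0}<\min\{1,\varepsilon_0\}$. For k ≥ k₀, (14) and (15) give

$$G_k=e_k+\rho\|\hat y^k-x^k\|^2+f(\hat y^k)-\bar f\le3e_k+\big(8\rho e_k/\mu^2\big)^{1/(2\theta)}.$$

This inequality is also true when f(ŷᵏ) ≤ f̄. It follows that $e_k\ge c_1G_k^{2\theta}$, where c₁ = min{1/6, μ²/(32ρ)}.

Apply the claim with $\Gamma_k=c_1G_k^{2\theta}$. Since h_k = G_k − G_{k+1},

$$N\le C_0+Cn^4\Big(2\theta\ln\frac1{G_N}+\frac1{c_1}\int_{G_N}^1t^{-2\theta}\,dt\Big).$$

This gives both rates for G_N. Finally, by (5),

$$\sum_{k=N}^{2N-1}\|x^{k+1}-x^k\|\le(NG_N/\sigma)^{1/2}.$$

The right-hand side is summable over N = 1, 2, 4, …, because θ < 1. So the iterates converge, and they do so R-linearly if θ = 1/2. Their limit is stationary by Theorem 3. □

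**Remark 3** The factor exp(−1/(Cn⁴)) does not involve the Lipschitz constant of f, the number of its smooth pieces or the angles between them. No relation between σ and ρ is required.

**Corollary 1** *Let f be semialgebraic and weakly convex, and let σ > 0.*

*(a) If M(x⁰) is bounded, Algorithm 2 converges to a stationary point.*

*(b) For almost every b ∈ ℝⁿ the following holds. Applied to f_b = f − ⟨b,·⟩ from any point whose level set for f_b is bounded, Algorithm 2 converges to a stationary point of f_b, R-linearly in the number of evaluations.*

*Proof:* Cover the compact set {y ∈ M(x⁰) : f(y) = f̄} by finitely many neighborhoods given by (S1). For sufficiently small ε₀, this yields (14) with the largest of their exponents. Part (a) follows.

For (b), take b as in (S2). By the same covering argument, it suffices to show that near each point x̄,

$$f_b(x)-f_b(\bar x)=O(\|\xi\|^2)\qquad(\xi\in\partial f_b(x)).$$

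This is immediate for subgradients bounded away from zero, and hence near nonstationary points. If x̄ is stationary and ξ is small, (S2) gives ‖x − x̄‖ = O(‖ξ‖). Then (2) gives

$$f_b(x)-f_b(\bar x)\le\|\xi\|\|x-\bar x\|+\tfrac\rho2\|x-\bar x\|^2=O(\|\xi\|^2).\qquad\square$$

### 6.3 Nonregular functions

For a C² manifold 𝓜, let P(x) be the point of 𝓜 nearest to a nearby point x, and put r(x) = ‖x − P(x)‖. Let Π_y be the orthogonal projector onto the tangent space at y ∈ 𝓜. The gradient of f restricted to 𝓜 is denoted by $\nabla_{\mathcal M}f$.

**Assumption 1** *The point x̄ lies on a C² manifold 𝓜 on which f is C². There are μ, β > 0 such that, for all x near x̄ and all ξ ∈ ∂f(x),*

$$f(x)\ge f(\bar x)+\mu\|x-\bar x\|^2,$$

$$\langle\xi,x-P(x)\rangle\ge\mu r(x),\qquad\|\Pi_{P(x)}\xi-\nabla_{\mathcal M}f(P(x))\|\le\beta r(x).$$

These conditions follow from Assumption A of Davis and Jiang. That assumption holds at every local minimizer of almost every linear perturbation of a locally Lipschitz semialgebraic function [10]. Clarke regularity is not required.

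**Theorem 5** *Let f be semismooth, M(x⁰) bounded and σ > 0. If an accumulation point x̄ of {xᵏ} satisfies Assumption 1, then xᵏ → x̄ and f(xᵏ) → f(x̄), R-linearly in k.*

*Proof:* We may assume x̄ = 0 and f(0) = 0. Then Γ_k := f(xᵏ) decreases to zero, and the step lengths tend to zero by (5). Quadratic growth prevents late iterates from leaving a small ball about 0. So xᵏ → 0 and ‖xᵏ‖² ≤ Γ_k/μ for large k. We may assume that all Γ_k are positive.

We verify (T1)–(T3) for large k. Below, the constants in O(·) do not depend on k or on κ ∈ (0,1]. Let L be a Lipschitz constant of f near 0.

Let z and y ∈ 𝓜 be near 0, and let ξ ∈ ∂f(z). The component of P(z) − y normal to 𝓜 at P(z) has norm O(‖P(z) − y‖²). Assumption 1 and Taylor's formula on 𝓜 give, for some C₁ > 0,

$$\langle\xi,P(z)-y\rangle\ge f(P(z))-f(y)-\beta r(z)\|P(z)-y\|-C_1\|P(z)-y\|^2.$$

Adding ⟨ξ, z − P(z)⟩ ≥ μr(z) and shrinking the neighborhood, we obtain

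$$\langle\xi,z-y\rangle\ge\tfrac\mu2r(z)+f(P(z))-f(y)-C_1\|P(z)-y\|^2. \tag{16}$$

Parametrize 𝓜 near 0 by a 2-Lipschitz C² map φ on its tangent space, with φ(0) = 0 and Π₀φ(u) = u. Since f(φ(u)) ≥ μ‖u‖², the function f∘φ is convex near 0. Write P(xᵏ) = φ(uᵏ), and put

$$G_k=f(P(x^k)),\qquad s=\min\Big\{1,\frac\mu L,\frac\mu{16C_1}\Big\},\qquad y^k=\varphi((1-s)u^k).$$

Then

$$f(y^k)\le(1-s)G_k,\qquad2C_1\|y^k-P(x^k)\|^2\le8C_1s^2G_k/\mu\le sG_k/2. \tag{17}$$

Let z and ξ be as in (T2). All points involved have norm $O(\sqrt{\Gamma_k})$, and on that part of 𝓜 we have $\|\nabla_{\mathcal M}f\|=O(\sqrt{\Gamma_k})$. Since P is Lipschitz near 0,

$$\|P(z)-P(x^k)\|^2=O(\kappa\Gamma_k),\qquad f(P(z))=G_k+O(\sqrt\kappa\,\Gamma_k).$$

Also μr(z) ≥ sLr(z) ≥ s(f(z) − f(P(z))). Inequalities (16) and (17) now give

$$\langle\xi,z-y^k\rangle\ge\tfrac s2(\Gamma_k-G_k)+\tfrac s2G_k-O(\sqrt\kappa\,\Gamma_k)=\big(\tfrac s2-O(\sqrt\kappa)\big)\Gamma_k. \tag{18}$$

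Define

$$E_k=\{q:\ \|\Pi_0q\|\le\sqrt{\Gamma_k},\ \|q-\Pi_0q\|\le\Gamma_k\},\qquad S_k=y^k+\kappa E_k.$$

The last inequality of Assumption 1 and the Lipschitz continuity of Π_y give $\|\Pi_0\xi\|=O(\sqrt{\Gamma_k})$. Thus |⟨ξ,q⟩| = O(Γ_k) for q ∈ E_k. Together with (18), this proves (T2) for a sufficiently small fixed κ. Condition (T1) holds for large K.

Since yᵏ ∈ 𝓜 and ‖yᵏ‖² = O(Γ_k), there is a constant C₂ with yᵏ ∈ C₂E_k. The sets E_k are convex, symmetric and nested. Hence S_j − yᵏ ⊂ (2C₂ + 1)E_k for j > k. This gives (T3) with λ = (2C₂ + 1)/κ.

Finally, Q ≤ 2 ln(1/Γ_N), so (10) shows that Γ_N decreases R-linearly. Quadratic growth gives the same conclusion for the iterates. □

**Remark 4** Theorem 5 counts iterations. Each line search is finite, but without weak convexity we have no uniform bound on the number of evaluations it uses.

## 7 Conclusions

Descent directions obtained from linear inequalities can give fast methods without any polyhedral model, provided that the solver for the inequalities keeps its state after serious steps. For Lipschitz convex functions with bounded level sets, Euclidean relaxation attains the dimension-free order of bundle methods, and space dilation attains the order of the ellipsoid method.

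With a positive forcing parameter and a bounded level set, the variable metric method converges R-linearly on weakly convex functions with Łojasiewicz exponent 1/2, every evaluation being counted. It thus has, on generic semialgebraic weakly convex problems, the kind of behavior that Lewis and Overton conjectured for BFGS.

We have not optimized the constants or tested the methods numerically. It remains open whether the factors n² and n⁴ can be reduced without storing cuts, and whether the rate in Theorem 5 holds in terms of evaluations.
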